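# Two-sided LQR bounds on the MPC horizon needed for a nearly maximal domain of attraction of constrained LTI systems

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper estimates the prediction horizon, or the number of stored controllable sets, that a model predictive controller needs for a nearly maximal domain of attraction. The system is linear, discrete-time and controllable, with $n$ states and $m$ inputs. The constraint set is compact and convex, with the origin in its interior. A convex optimization problem selects an equilibrium and a quadratic weight. Let $\tau$ be the halving time of the unconstrained LQR for that weight. Let $T$ be the number of steps needed to pass from three quarters to one quarter of the maximal control invariant set, scaled about that equilibrium.

For symmetric constraints, we prove that $T$ and $\tau$ agree within a factor $17\sqrt n$. For constraints of asymmetry $\alpha$, we prove that $\tau/(32n)\le T=O\big(n+\sqrt n\ln(\alpha(n+m))\big)\tau$. The factors do not depend on the system matrices. For this choice of weight, the leading powers of $n$ are optimal and the logarithm cannot be removed. A priori horizons for any tolerance follow. They extend to additive disturbances when the constraints are symmetric and the target set is robustly invariant with a margin.

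## 1. Introduction

The domain of attraction of a Model Predictive Control (MPC) scheme with horizon $k$ consists of the states that can be steered to its terminal set in $k$ admissible steps [14]. It always lies in the maximal control invariant set $\mathcal C$, and it approaches $\mathcal C$ as $k$ grows.

Long horizons are expensive, so several formulations move the effort elsewhere. MPC for tracking [12] admits a whole family of equilibria as terminal targets. The controller of [11] stores a sequence of terminal sets. Anderson, D'Jorge, González, Ferramosca and Actis [1] combine both ideas: they store the sets controllable to the equilibrium set in $N,2N,3N,\dots$ steps, and cross these layers with a short horizon $N$. They observe that finitely many layers suffice up to a given tolerance [1, Remark 3.1], and in their examples they find the number by computing the sets. Whether the effort is spent on line or off line, the designer needs to know how large $k$ must be.

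The known answers are one-sided. Cwikel and Gutman [5] proved that the controllable sets converge exponentially. Schulze Darup and Cannon [16] gave an a priori iteration count in terms of the conditioning of the controllability matrix. On their own example, that count grows exponentially with the dimension, while the true count is constant. Liu and Ozay [13] proved exponential convergence under additive disturbances, and left open how to estimate the rate without computing the sets. Ossareh and Kolmanovsky [15] gave upper bounds for systems with no input or a constant one. The horizon bounds for optimality and stability in [4, 3] are expressed through the constrained optimal cost.

Here we show that the constrained question is answered, from above and from below, by an unconstrained linear quadratic regulator (LQR). We select a *central equilibrium* and a weight by convex optimization. Let $\tau$ be the halving time of the resulting LQR. Let the *crossing time* $T$ be the number of steps needed to go from $\frac34\mathcal C$ to $\frac14\mathcal C$, with the central equilibrium taken as origin. For every controllable system, and every compact convex constraint set with the origin in its interior, Theorem 3.7 gives

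$$\frac{\tau}{32n}\le T\le\Big(300n+30\sqrt n\,\ln\big(10\alpha(n+m)\big)\Big)\tau ,$$

where $\alpha$ measures the asymmetry of the constraints. For symmetric constraints it gives

$$\frac{\tau}{17\sqrt n}\le T\le 17\sqrt n\,\tau .$$

These factors do not deteriorate when the plant is slow, unstable, finely sampled or nearly uncontrollable.

The upper bound yields a horizon, and a number of layers, for any tolerance. The lower bound applies to every terminal set that stays a fixed fraction away from the boundary of $\mathcal C$, such as a tightened equilibrium set (Corollary 3.8). We also answer the question of [13] for controllable systems with symmetric constraints, when the target set is invariant with a margin (Corollary 3.10).

The factors $\sqrt n$ and $n$ are those of John's ellipsoid theorem [9, 2], and our weight adapts the determinant maximization of [9, 10] to the Riccati matrix. The difficulty is to lose no further factor with the length of the trajectories. For asymmetric constraints it is essential to optimize the center over the equilibrium set. The multiplier of that problem acts as a linear storage function, as in economic MPC [7].

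Section 2 states the problem and recalls the LQR. Section 3 constructs the estimate, and Sections 3.1 and 3.2 prove the bounds. Section 4 contains the examples that show sharpness, and Section 5 concludes.

### 1.1. Notation

The transpose of $x$ is $x'$, and $\|x\|_P:=(x'Px)^{1/2}$ for $P\succ0$. Sums of sets are Minkowski sums, and $\theta\Omega:=\{\theta x:x\in\Omega\}$. The interior of $\Omega$ is $\operatorname{int}\Omega$. A sum over time or over powers with no stated range runs over the nonnegative integers.

## 2. Problem statement and preliminaries

We study the system

$$x_{t+1}=Ax_t+Bu_t,\qquad x_t\in\mathbb R^n,\quad u_t\in\mathbb R^m, \tag{2.1}$$

and write $z_t=(x_t,u_t)\in\mathbb R^d$, with $d:=n+m$. A *trajectory* is a sequence $z_t$ satisfying (2.1). It is *admissible* if it stays in the constraint set $\mathcal Z$, which may or may not be a product $\mathcal X\times\mathcal U$.

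**Assumption 2.1.** *The pair $(A,B)$ is controllable. The set $\mathcal Z$ is compact and convex, and $0\in\operatorname{int}\mathcal Z$.*

The *asymmetry* $\alpha\ge1$ is the least number with $-\mathcal Z\subseteq\alpha\mathcal Z$. The equilibria form the subspace $V:=\{(x,u):x=Ax+Bu\}$. We put $\mathcal Z_s:=V\cap\mathcal Z$ and denote its projection on the states by $\mathcal X_s$.

**Definition 2.2 (Controllable sets).** *The set $S_k(\Omega)$ consists of the states that can be steered into $\Omega$ in $k$ admissible steps. The maximal control invariant set $\mathcal C$ consists of the initial states of infinite admissible trajectories.*

The set $\mathcal C$ is compact and convex. The layers of [1] are built from the sets $S_{jN}(\mathcal X_s)$, whose union $S_\infty$ lies in $\mathcal C$. If $z_c=(x_c,u_c)\in V\cap\operatorname{int}\mathcal Z$ and $\nu\le n$ is the controllability index, then $S_\nu(\{x_c\})$ is a neighborhood of $x_c$.

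**Definition 2.3 (Crossing time).** *Given $z_c\in V\cap\operatorname{int}\mathcal Z$, let $\mathcal C_\theta:=x_c+\theta(\mathcal C-x_c)$. The crossing time $T$ is the least $k$ with $\mathcal C_{3/4}\subseteq S_k(\mathcal C_{1/4})$.*

One crossing controls all tolerances, by a known convexity argument (see [5] and [13, Theorem 5]).

**Lemma 2.4.** *Suppose that $\mathcal C_{3/4}\subseteq S_L(\mathcal C_{1/4})$. Then $\mathcal C_{1-\eta}\subseteq S_L(\mathcal C_{1-3\eta})$ for $0\le\eta\le\frac14$, and $\mathcal C_\theta\subseteq S_L(\mathcal C_{\theta/3})$ for $0\le\theta\le\frac34$.*

*Proof.* Given $x\in\mathcal C$, take an admissible trajectory that goes from $x_c+\frac34(x-x_c)$ to $\mathcal C_{1/4}$ in $L$ steps. For the first inclusion, give it weight $4\eta$ in a convex combination with an infinite admissible trajectory from $x$. For the second, give it weight $4\theta/3$ in a convex combination with the constant trajectory $z_c$. ∎

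### 2.1. The linear quadratic regulator

Let $W\succ0$ be a $d\times d$ weight. The unconstrained minimum of $\sum_t\|z_t\|_W^2$ from the state $x$ is $\|x\|_P^2$, where $P=P(W)\succ0$ solves the Riccati equation. Let $u=Kx$ be the optimal feedback, and put

$$F:=A+BK,\qquad \Gamma_k:=\begin{bmatrix}I\\K\end{bmatrix}F^k,\qquad \Sigma:=\sum_k\Gamma_kP^{-1}\Gamma_k' .$$

The optimal trajectory from $x$ is $\Gamma_kx$, and $P=\sum_k\Gamma_k'W\Gamma_k$. Hence $\operatorname{tr}(W\Sigma)=n$ and $\|Fx\|_P\le\|x\|_P$.

**Definition 2.5 (Halving time).** *The halving time $\tau$ is the least $t\ge1$ such that $\|F^tx\|_P\le\frac12\|x\|_P$ for all $x$.*

**Lemma 2.6.** *For every $\xi\in\mathbb R^n$ and every bounded infinite trajectory $z$,*

$$Px_t=\sum_k\Gamma_k'Wz_{t+k}, \tag{2.2}$$

$$\sum_k\|\Gamma_k\xi\|_W\le2\sqrt\tau\,\|\xi\|_P,\qquad \|x_t\|_P\le2\sqrt\tau\,\sup_k\|z_k\|_W . \tag{2.3}$$

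*Proof.* By Bellman's equation, the quadratic form $\|z\|_W^2+\|Ax+Bu\|_P^2-\|x\|_P^2$ is positive semidefinite and vanishes on the range of $\Gamma_0$. That range therefore lies in its kernel, which means that

$$Px=\Gamma_0'Wz+F'P(Ax+Bu)\quad\text{for all }z=(x,u).$$

Iterating this identity and using $F^k\to0$ gives (2.2).

By Cauchy–Schwarz, the terms $\|\Gamma_k\xi\|_W$ with $j\tau\le k<(j+1)\tau$ add up to at most $\sqrt\tau\|F^{j\tau}\xi\|_P\le2^{-j}\sqrt\tau\|\xi\|_P$. This proves the first inequality in (2.3). The second follows by multiplying (2.2) by $x_t'$. ∎

## 3. The proposed estimate

Let $\mathcal B$ be the closure of the set of extreme points of the polar of $\mathcal Z$. Then $\mathcal Z=\{z:b'z\le1\text{ for all }b\in\mathcal B\}$. For a polytope, $\mathcal B$ is the finite set of facet normals. Seen from a point $z_c\in\operatorname{int}\mathcal Z$, the constraints read

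$$a'(z-z_c)\le1,\qquad a=\frac{b}{1-b'z_c},\quad b\in\mathcal B .$$

We call these vectors $a$ the *normals*.

**Definition 3.1 (Central pair).** *An equilibrium $z_c\in V\cap\operatorname{int}\mathcal Z$ and a weight $W\succ0$ form a central pair if, for some probability measure $\mu$ on $\mathcal B$,*

$$W=\int aa'\,d\mu, \tag{3.1}$$

$$a'\Big(\Sigma+\frac nd\,W^{-1}\Big)a\le2n\quad\text{for every normal }a, \tag{3.2}$$

$$\bar a:=\int a\,d\mu\quad\text{is orthogonal to }V. \tag{3.3}$$

These are the optimality conditions of the problem

$$\min_{z\in V\cap\operatorname{int}\mathcal Z}\Phi(z),\qquad \Phi(z):=\max_\mu f\Big(\int\frac{bb'}{(1-b'z)^2}\,d\mu\Big), \tag{3.4}$$

where $f(W):=\ln\det P(W)+\frac nd\ln\det W$, and $f:=-\infty$ on singular matrices.

**Lemma 3.2 (Existence).** *Problem (3.4) has a solution that is a central pair. If $\mathcal Z=-\mathcal Z$, there is a central pair with $z_c=0$.*

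*Proof.* The map $W\mapsto P(W)$ is smooth. As a minimum of functions linear in $W$, it is also concave, monotone and positively homogeneous. Keeping the feedback fixed gives $P(W+H)\preceq P(W)+\sum_k\Gamma_k'H\Gamma_k$, which identifies its derivative. Thus $f$ is strictly concave, and

$$G:=\nabla f(W)=\Sigma+\tfrac nd W^{-1},\qquad\operatorname{tr}(GW)=2n .$$

Fix $z$. On bounded sets, $f$ tends to $-\infty$ as $W$ becomes singular. So the maximizing measures form a nonempty, convex, weakly compact set $\mathcal M(z)$, and all of them give the same $W\succ0$. Moving mass to a single normal yields $a'Ga\le2n$, which is (3.2). Since $\int a'Ga\,d\mu=2n$, equality holds $\mu$-almost everywhere. In the symmetric case, take $z=0$ and symmetrize $\mu$. This leaves $W$ unchanged and makes $\bar a=0$.

In general, $\Phi$ is continuous, because a small change of $z$ changes all factors $1-b'z$ by a uniformly small relative amount. Moreover, $\Phi$ tends to $+\infty$ at the boundary of $\mathcal Z$. To see this, put half of the mass on a fixed spanning subset of $\mathcal B$, and half on a point $b$ with $1-b'z\to0$. Hence $\Phi$ has a minimizer $z_c$.

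For $z$ near $z_c$, the maximizers lie in a compact set of measures on which $W$ is uniformly positive definite. By Danskin's theorem [6], the directional derivative of the maximum is the largest directional derivative among the maximizers. So, for every $v\in V$,

$$0\le\Phi'(z_c;v)=\max_{\mu\in\mathcal M(z_c)}2\int(a'v)(a'Ga)\,d\mu=4n\max_{\mu\in\mathcal M(z_c)}\bar a'v .$$

The projections on $V$ of these vectors $\bar a$ form a compact convex set. The inequality shows that it cannot be strictly separated from the origin, so it contains the origin. This is (3.3). ∎

**Remark 3.3.** No controllable set is needed to solve (3.4). For a polytope, $\Phi(z)$ is the maximum of $\ln\det P+\frac nd\ln\det W$ over $P$ and a probability vector $\mu$, subject to (3.1) and the matrix inequality

$$W+[A\ \ B]'P[A\ \ B]\succeq[I\ \ 0]'P[I\ \ 0].$$

For symmetric polytopes this single problem gives the weight.

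In general, the outer problem is also convex. Let $Y$ consist of a $d\times d$ matrix $E\succ0$ and a matrix trajectory $(Z_t)$ whose initial state is an $n\times n$ matrix $X_0\succ0$. Put

$$h_Y(b)^2:=\sum_t\|Z_t'b\|^2+\tfrac nd\|Eb\|^2,\qquad \ell(Y):=-2\ln\det X_0-\tfrac{2n}d\ln\det E .$$

The inequality $\ln\det M\le\operatorname{tr}(M-I)$ gives $f(W)\le\ell(Y)+\int h_Y(a)^2d\mu-2n$. Therefore

$$\Phi(z)=\min\big\{\ell(Y):\ h_Y(b)\le\sqrt{2n}\,(1-b'z)\text{ for all }b\in\mathcal B\big\},$$

where, by (3.2), the minimum is attained at $Z_t=\Gamma_tP^{-1/2}$ and $E=W^{-1/2}$. This problem is jointly convex in $(z,Y)$.

### 3.1. Horizon bounds: preliminaries

Fix a central pair and translate $z_c$ to the origin. The dynamics are unchanged, $\mathcal C_\theta=\theta\mathcal C$, and $\mathcal Z$ is described by the inequalities $a'z\le1$. The number $\alpha$ keeps the value it had before the translation. By the *symmetric case* we mean $\mathcal Z=-\mathcal Z$ and $z_c=0$. Define

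$$\sigma(z):=\int|a'z|\,d\mu,\qquad g_k:=\max_a\|\Gamma_k'a\|_{P^{-1}},\qquad\gamma:=\frac1{30\sqrt n\,\tau}.$$

Let $\mathcal O:=\{x:\Gamma_kx\in\mathcal Z\text{ for all }k\}\subseteq\mathcal C$ be the maximal admissible set of the LQR [8].

**Lemma 3.4 (Properties of a central pair).**

(i) *For every $k$ and every normal $a$,*
$$g_k\le\sqrt{\frac{2n}{k+1}},\qquad\sum_k\|\Gamma_k'a\|_{P^{-1}}\le2\sqrt{2n\tau},\qquad\sum_ke^{\gamma k}g_k\le7\sqrt{n\tau}.$$

(ii) *For all $z$, $\|\Gamma_k'Wz\|_{P^{-1}}\le g_k\sigma(z)$. Hence every bounded infinite trajectory satisfies $\|x_t\|_P\le\sum_kg_k\sigma(z_{t+k})$.*

(iii) *There is $q\in\mathbb R^n$ such that $|q'\xi|\le2\sqrt\tau\|\xi\|_P$ for all $\xi$, and*
$$\sigma(z)\le2w-q'(x-Ax-Bu)\quad\text{whenever }w\ge0\text{ and }z\in w\mathcal Z .$$

(iv) *We have $|a'z|\le4d$ on $\mathcal Z_s$, and $\|z\|_W\le10\alpha d$ on $\mathcal Z$. In the symmetric case, $\|z\|_W\le1$ on $\mathcal Z$.*

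*Proof.* (i) Since $\Gamma_{k+t}=\Gamma_kF^t$, the sequence $\|\Gamma_k'a\|_{P^{-1}}$ is nonincreasing and is at least halved every $\tau$ steps. Its squares add up to $a'\Sigma a\le2n$. The first bound follows, and so does the second, by Cauchy–Schwarz on the first $\tau$ terms. For the third, $g_{j\tau+r}\le2^{-j}\sqrt{2n/(r+1)}$ gives

$$\sum_ke^{\gamma k}g_k\le2\sqrt{2n\tau}\,\frac{e^{1/30}}{1-e^{1/30}/2}\le7\sqrt{n\tau}.$$

(ii) Write $\Gamma_k'Wz=\int(\Gamma_k'a)(a'z)\,d\mu$, and use (2.2).

(iii) The subspace $V$ is the kernel of $z\mapsto x-Ax-Bu$. By (3.3), there is therefore a $q$ with $\bar a'z=q'(x-Ax-Bu)$ for all $z$. Summing along an LQR trajectory gives $q'\xi=\sum_k\bar a'\Gamma_k\xi$. Since $|\bar a'z|\le\|z\|_W$, the bound on $q$ follows from (2.3). Finally, $a'z\le w$ implies $|a'z|\le2w-a'z$, and we integrate this inequality.

(iv) Condition (3.2) gives $a'W^{-1}a\le2d$. If $z\in\mathcal Z_s$, then $\sigma(z)\le2$ by (iii). So every normal $\hat a$ satisfies

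$$|\hat a'z|=\Big|\int(\hat a'W^{-1}a)(a'z)\,d\mu\Big|\le4d .$$

Applied to the former origin, this says that $1/(1-b'z_c)\le1+4d$. In the original coordinates, $0\le1-b'z\le1+\alpha$ on $\mathcal Z$. In the new ones, it follows that $0\le1-a'z\le(1+\alpha)(1+4d)\le10\alpha d$. Hence $|a'z|\le10\alpha d$ on $\mathcal Z$, while $|a'z|\le1$ in the symmetric case. Now use (3.1). ∎

The upper bound rests on the following construction. Given a trajectory $z$, follow it up to time $s$ and then switch to the LQR. This may violate the constraints badly. We therefore average over $s$ with probabilities $\pi_s$. The result is a trajectory from the same initial state:

$$\bar z_t=\psi_tz_t+e_t,\qquad\psi_t:=\sum_{s>t}\pi_s,\qquad e_t:=\sum_{s\le t}\pi_s\Gamma_{t-s}x_s . \tag{3.5}$$

**Lemma 3.5 (Averaged switching).** *Let $z$ be an infinite admissible trajectory such that*

$$\sum_{s=0}^L\frac1{\|x_s\|_P}\ge6\sqrt{2n\tau}, \tag{3.6}$$

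*where $1/0=\infty$. Then $\frac34x_0\in S_L(\frac14\mathcal O)$.*

*Proof.* By (3.6), there is a probability distribution $\pi$ on $\{0,\dots,L\}$ with $\pi_s\|x_s\|_P\le1/(6\sqrt{2n\tau})$ for every $s$. For every normal $a$, Lemma 3.4(i) gives

$$|a'e_t|\le\sum_{s\le t}\pi_s\|x_s\|_P\,\|\Gamma_{t-s}'a\|_{P^{-1}}\le\tfrac13 .$$

Thus $\bar z_t\in\frac43\mathcal Z$ for all $t$. For $t\ge L$ we have $\bar z_t=e_t=\Gamma_{t-L}\bar x_L$, so $\bar x_L\in\frac13\mathcal O$. The trajectory $\frac34\bar z$ proves the claim. ∎

With asymmetric constraints, $\|x_t\|_P$ may be very large at individual instants. The next lemma shows that, after a transient logarithmic in $\alpha$, its average is bounded independently of $\alpha$.

**Lemma 3.6 (Average distance to the central equilibrium).** *Let $t_0:=\lceil\gamma^{-1}\ln(10\alpha d)\rceil$, $M:=300n\tau$ and $J:=\{t_0,\dots,t_0+M-1\}$. Every infinite admissible trajectory satisfies*

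$$\frac1M\sum_{t\in J}\|x_t\|_P\le35\sqrt{n\tau}.$$

*Proof.* Put $\phi_t:=e^{-\gamma\operatorname{dist}(t,J)}$ and consider the convergent sums

$$D:=\sum_t\phi_t\|x_t\|_P,\qquad H:=\sum_t\phi_t\sigma(z_t).$$

Since $\phi_t\le e^{\gamma k}\phi_{t+k}$, parts (i) and (ii) of Lemma 3.4 give

$$D\le7\sqrt{n\tau}\,H. \tag{3.7}$$

Part (iii) and summation by parts give

$$H\le2\sum_t\phi_t+\phi_0|q'x_0|+\sum_{t\ge1}|\phi_t-\phi_{t-1}|\,|q'x_t| .$$

The first term is at most $2M+4/\gamma$. By (2.3) and parts (iii) and (iv), the second is at most $e^{-\gamma t_0}\cdot4\tau\cdot10\alpha d\le4\tau$. For the third, note that

$$|\phi_t-\phi_{t-1}|\le(e^\gamma-1)\phi_t\le\frac{\phi_t}{29\sqrt n\,\tau}.$$

By (3.7), the third term is therefore at most $2\sqrt\tau D/(29\sqrt n\,\tau)\le\frac{14}{29}H\le H/2$. Moving it to the left yields

$$H\le4M+240\sqrt n\,\tau+8\tau\le5M .$$

The claim follows from (3.7), since $\phi_t=1$ on $J$. ∎

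### 3.2. Horizon bounds: main theorem

**Theorem 3.7 (Crossing time and halving time).** *Let Assumption 2.1 hold, and let $(z_c,W)$ be a central pair. Let $T$ be the crossing time about $z_c$, and let $\tau$ be the halving time for $W$. Then*

$$\frac{\tau}{32n}\le T\le\big(300n+30\sqrt n\ln(10\alpha d)\big)\tau . \tag{3.8}$$

*In the symmetric case,*

$$\frac{\tau}{17\sqrt n}\le T\le17\sqrt n\,\tau . \tag{3.9}$$

*In each case, the integer part $L$ of the upper bound satisfies $\frac34\mathcal C\subseteq S_L(\frac14\mathcal O)$.*

*Proof. Upper bounds.* Since $\mathcal O\subseteq\mathcal C$, it is enough to verify (3.6) for every infinite admissible trajectory.

In the symmetric case, $\|x_s\|_P\le2\sqrt\tau$ by (2.3) and Lemma 3.4(iv). Then (3.6) holds because $L+1\ge17\sqrt n\,\tau\ge12\sqrt{2n}\,\tau$.

In general, $J\subseteq\{0,\dots,L\}$. By Lemma 3.6 and Cauchy–Schwarz,

$$\sum_{s\in J}\frac1{\|x_s\|_P}\ge\frac{M}{35\sqrt{n\tau}}=\frac{60}7\sqrt{n\tau}\ge6\sqrt{2n\tau}.$$

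*Lower bounds.* We have $T\ge1$, since $\mathcal C$ is bounded and has nonempty interior. By scaling and repeating the crossing, every $x_0\in\mathcal C$ starts a trajectory with

$$z_k\in w_k\mathcal Z,\qquad w_k:=\tfrac43\,3^{-\lfloor k/T\rfloor},\qquad\sum_kw_k=2T. \tag{3.10}$$

Take $\|\xi\|_P=1$, and put $\xi_t:=F^t\xi$ and $c_t:=\sqrt{2n/(t+1)}$. For every $k$ and every normal $a$, we have $|a'\Gamma_k\xi_t|\le g_{t+k}\le c_t$. So both points $\pm\xi_t/c_t$ lie in $\mathcal O$, and hence in $\mathcal C$. Let $x_0$ be one of them with $q'x_0\ge0$, and let $z$ be as in (3.10). By (2.2),

$$\frac{\|\xi_t\|_P^2}{c_t}=|\xi_t'Px_0|\le\sum_k\big|\xi'\Gamma_{t+k}'Wz_k\big| . \tag{3.11}$$

By Lemma 3.4(iii) and telescoping, $\sum_k\sigma(z_k)\le4T-q'x_0\le4T$. By Lemma 3.4(ii), the right side of (3.11) is then at most $4Tc_t$. Hence $\|\xi_t\|_P^2\le8nT/(t+1)$ for every such $\xi$, and so $\tau\le32nT$.

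In the symmetric case, choose $\xi$ with $\|\xi_{\tau-1}\|_P>\frac12$. Now $\|z_k\|_W\le w_k$, so (3.11) gives

$$\frac{\sqrt{t+1}}{4\sqrt{2n}}\le\sum_kw_k\|\Gamma_{t+k}\xi\|_W\qquad(0\le t<\tau).$$

Add these $\tau$ inequalities. On the left, use $\sum_{t<\tau}\sqrt{t+1}\ge\frac23\tau^{3/2}$. On the right, use $\sum_{t<\tau}\|\Gamma_{t+k}\xi\|_W\le\sqrt\tau$. We obtain $\tau^{3/2}/(6\sqrt{2n})\le2T\sqrt\tau$, and therefore $\tau\le17\sqrt n\,T$. ∎

For the corollaries, let $\kappa\ge1$ satisfy $\mathcal C\subseteq\kappa S_\nu(\{0\})$. Any deadbeat controller provides such a number. For $0<\varepsilon\le\frac14$, put $j_\varepsilon:=\lceil\log_3(1/\varepsilon)\rceil$ and $j_\kappa:=\lceil\log_3\kappa\rceil$.

**Corollary 3.8 (Horizon and number of layers).** *Let $L$ be as in Theorem 3.7, and put $k_\varepsilon:=\nu+L(j_\varepsilon+j_\kappa)$.*

(a) *$(1-\varepsilon)\mathcal C\subseteq S_k(\mathcal O)$ for all $k\ge Lj_\varepsilon$.*

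(b) *$(1-\varepsilon)\mathcal C\subseteq S_k(\{0\})\subseteq S_k(\mathcal X_s)$ for all $k\ge k_\varepsilon$. Thus $\lceil k_\varepsilon/N\rceil$ of the sets $S_{jN}(\mathcal X_s)$ suffice to cover $(1-\varepsilon)S_\infty$.*

(c) *Every state in $(1-\varepsilon)\mathcal C$ can be steered to every setpoint in $(1-\varepsilon)\mathcal X_s$ in $k_\varepsilon+\nu+\lceil100n\tau\ln(5d\kappa/\varepsilon)\rceil$ admissible steps.*

(d) *Conversely, let $\Omega\subseteq\theta\mathcal C$ with $0<\theta<1-\varepsilon$. If $(1-\varepsilon)\mathcal C\subseteq S_k(\Omega)$, then*
$$k\left\lceil\frac{\ln3}{\ln((1-\varepsilon)/\theta)}\right\rceil\ge T ,$$
*so the lower bounds of Theorem 3.7 apply.*

*Proof.* (a) By Lemma 2.4, $j_\varepsilon-1$ blocks of $L$ steps take $(1-\varepsilon)\mathcal C$ into $\frac34\mathcal C$. One more block reaches $\frac14\mathcal O$.

(b) A further $j_\kappa$ blocks reach $\mathcal C/\kappa$, and $\nu$ more steps reach the origin.

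(c) It remains to go from the origin to $(1-\varepsilon)x^*$, for $z^*\in\mathcal Z_s$. Since $\sigma(z^*)\le2$, Lemma 3.4 gives $\|x^*\|_P\le14\sqrt{n\tau}$. Put $\varrho:=1-1/(100n\tau)$, so that $\varrho^{-1}\le e^\gamma$. Apply (3.5) to the constant trajectory $z^*$, with $\pi_s=(1-\varrho)\varrho^s$. Then $\psi_t=\varrho^{t+1}$, and

$$|a'e_t|\le(1-\varrho)\|x^*\|_P\,\varrho^t\sum_k\varrho^{-k}g_k\le0.98\,\varrho^t\le\psi_t .$$

So $z^*-\bar z_t=(1-\psi_t)z^*-e_t$ is an admissible trajectory from the origin. By Lemma 3.4(iv), $|a'\bar z_t|\le5d\varrho^t$ for all $t$, and hence $-\bar x_t\in5d\varrho^t\mathcal C$.

Follow $(1-\varepsilon)(z^*-\bar z)$ until $5d\varrho^t\le\varepsilon/\kappa$. The deviation from $(1-\varepsilon)x^*$ then lies in $\varepsilon S_\nu(\{0\})$. It is removed in $\nu$ steps by adding a trajectory in $\varepsilon\mathcal Z$ to the equilibrium $(1-\varepsilon)z^*$.

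(d) By scaling, $k$ steps take $\vartheta\mathcal C$ into $\frac{\theta}{1-\varepsilon}\vartheta\mathcal C$ for every $\vartheta\le\frac34$. Iterate this until $\vartheta$ has been divided by three. ∎

**Remark 3.9.** Part (a) concerns the standard MPC with LQR terminal ingredients [14]. In part (b), convexity alone would give a count of order $\nu\kappa\ln(1/\varepsilon)$, as in [5, 16], whereas here $\kappa$ enters through its logarithm.

Part (d) covers the tightened equilibrium set $\theta\mathcal X_s$. Some margin is necessary. For $x_{t+1}=x_t+\delta u_t$ with box constraints, every admissible state is an equilibrium, although $T$ is arbitrarily large.

We finally add a disturbance $\omega_t\in\mathcal D$ to (2.1), where $\mathcal D$ is nonempty and compact and the state is measured. Let $\mathcal C^{\mathcal D}$ be the maximal robust control invariant set. Let $R_k(\Omega)$ be the set of states that a causal control law steers into $\Omega$ in $k$ admissible steps, for all disturbances.

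**Corollary 3.10 (Additive disturbances).** *Consider the symmetric case. Let $\Omega$ be nonempty, convex and robust control invariant for the constraint set $(1-\theta)\mathcal Z$, with $0<\theta<1$. Put $L_\theta:=\lfloor34\sqrt n\,\tau/\theta\rfloor$. Then*

$$\varepsilon\Omega+(1-\varepsilon)\mathcal C^{\mathcal D}\subseteq R_k(\Omega)\quad\text{for all }k\ge\nu+L_\theta(j_\varepsilon+j_\kappa).$$

*Proof.* Write $\Omega_\beta:=(1-\beta)\Omega+\beta\mathcal C^{\mathcal D}$. These sets increase with $\beta$.

Past disturbances can be recovered from the measured state. The controller can therefore simulate two copies of the plant driven by the true disturbance, each under a feedback that keeps its set invariant. The copy $z^0$ starts in $\Omega$ and stays in $(1-\theta)\mathcal Z$. The copy $z^1$ starts in $\mathcal C^{\mathcal D}$ and stays in $\mathcal Z$.

The difference $z:=z^1-z^0$ is an undisturbed trajectory in $2\mathcal Z$, so $\|x_t\|_P\le4\sqrt\tau$ by (2.3). Apply (3.5) to it, with $\pi$ uniform on $\{0,\dots,L_\theta\}$. This operation is causal, and Lemma 3.4(i) gives $e_t\in\frac\theta3\mathcal Z$. The disturbed trajectory

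$$z_t^0+\tfrac34\bar z_t=\big(1-\tfrac34\psi_t\big)z^0_t+\tfrac34\psi_tz^1_t+\tfrac34e_t$$

is admissible, because $z^0_t$ has weight at least $\frac14$. It can start at any point of $\Omega_{3/4}$, and at time $L_\theta$ its state lies in $\Omega+\frac\theta4\mathcal O$. This last set lies in $\Omega_{1/4}$, since $\Omega+\theta\mathcal C\subseteq\mathcal C^{\mathcal D}$ by superposition.

Convex combinations of control laws now give $\Omega_{1-\eta}\subseteq R_{L_\theta}(\Omega_{1-3\eta})$ for $\eta\le\frac14$, as in Lemma 2.4. Thus $j_\varepsilon$ blocks take $\Omega_{1-\varepsilon}$ into $\Omega+\frac\theta4\mathcal C$. To finish, keep the component in $\Omega$ invariant, and steer the other one to zero within $\theta\mathcal Z$. As in Corollary 3.8(b), this takes at most $\nu+L_\theta j_\kappa$ steps. ∎

## 4. Illustrative examples

### 4.1. Comparison with an earlier a priori bound

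The example of [16, Section 5.1] has $A=1.1I$, $B=I$, $\mathcal X=[-10,10]^n$ and $\mathcal U=[-1,1]^n$. The bound obtained there grows exponentially with $n$.

Repeat the scalar central weight in each coordinate and divide it by $n$. The result satisfies (3.1)–(3.3). So $\tau$ does not depend on $n$, and neither do $\nu$ and $\kappa$. Corollary 3.8 gives $O(\sqrt n\ln(1/\varepsilon))$ steps.

### 4.2. The powers of the dimension

**Proposition 4.1.** *For every $n$, each of the following holds for some system with $m=n$ and a central pair:*

1. *$T\ge\sqrt n\,\tau/2$, in the symmetric case;*
2. *$T\le2\tau/\sqrt n$, in the symmetric case;*
3. *$T\ge n\tau/2$, with $\alpha=n$;*
4. *$T\le3\tau/n$.*

*Proof.* Take $B=\delta I$ and $\mathcal Z=\mathcal X\times\mathcal U$ as in the table, and let $\delta\to0$. The cube is $[-1,1]^n$. The simplex is regular and centered at the origin, with inradius $1$ and circumradius $n$. The ellipsoids are centered at the origin. In all cases $\mathcal C=\mathcal X$.

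| Case | $A$ | $\mathcal X$ | $\mathcal U$ |
|---|---|---|---|
| 1 | $I$ | cube | unit ball |
| 2 | $I$ | ellipsoid in $\mathcal U$ with longest semiaxis $\sqrt n/2$ | cube |
| 3 | $I$ | simplex | unit ball |
| 4 | $-I$ | ellipsoid in $\mathcal U+(-\mathcal U)$ with longest semiaxis $n$ | simplex |

We first compute $\tau$. Each normal involves only $x$ or only $u$, so $W=\operatorname{diag}(Q,R)$. By (3.2) and the proof of Lemma 3.4(iv), $W$ and $W^{-1}$ stay bounded, and $z_c$ stays away from the boundary of $\mathcal Z$.

In a basis with $Q=I$ and $R=\operatorname{diag}(r_i)$, the Riccati equation decouples. Its solution has entries $p_i=\frac12+\sqrt{\frac14+r_i/\delta^2}$, and the closed-loop poles are $\pm(1-1/p_i)$. The corresponding diagonal entries of $\Sigma$ are $1/(2-1/p_i)$ and $(\delta p_i)^{-2}/(2-1/p_i)$. So the diagonal blocks of $\Sigma$ approach $\frac12Q^{-1}$ and $\frac12R^{-1}$.

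Along any convergent subsequence, (3.2) therefore becomes $a'W^{-1}a\le d$. Condition (3.3) makes the limit of $\bar a$ vanish in the state variables when $A=I$, and in the input variables when $A=-I$. In the other variables the constraint set is symmetric about the limiting center, so we may symmetrize $\mu$ there and obtain $\bar a=0$.

Together with (3.1), these are John's conditions [9, 2]. They characterize $z_c+\{z:d\|z\|_W^2\le1\}$ as the ellipsoid of largest volume in $\mathcal Z$. Hence $z_c\to0$, and $dQ$ and $dR$ converge to the matrices of the largest ellipsoids in $\mathcal X$ and $\mathcal U$. The latter is always the unit ball. Thus $\delta\tau\to\lambda\ln2$, where $\lambda$ is the longest semiaxis of the former. In the four cases, $\lambda=1,\ \sqrt n/2,\ 1,\ n$.

We now estimate $T$. In cases 1 and 3 the state moves by at most $\delta$ per step. Starting from three quarters of a vertex gives $\liminf\delta T\ge\sqrt n/2$ and $\liminf\delta T\ge n/2$, respectively. In case 2, $\mathcal X\subseteq\mathcal U$ gives $T\le\lceil1/(2\delta)\rceil$.

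In case 4, two steps add $\delta(u_1-u_0)$ to the state, so they can realize any displacement in $\delta\mathcal X$. For small $\delta$, every point of $\frac45\mathcal X$ thus reaches the origin admissibly in $2\lceil1/\delta\rceil$ steps, and $\limsup\delta T\le2$. Dividing by $\delta\tau$ proves the four claims. ∎

### 4.3. The role of the asymmetry

The logarithm in (3.8) cannot be removed. For an integer $k\ge1$, take $A=\operatorname{diag}(\frac12,\frac14)$, $B=\delta I$, $\mathcal U=[-1,1]^2$ and

$$\mathcal X=\{(v,y):-1\le v\le2^{k+1},\ -1\le y\le4^k,\ v-y\le1\}.$$

Here $\alpha=4^k+1$. Along the free motion from $(2^{k+1},4^k)$ we have $v-y=1-(2^{k-t}-1)^2$, so that point lies in $\mathcal C$. Starting from three quarters of it, every admissible input gives $v-y=\frac34+O(\delta)$ at time $k$. Since $x_c=O(\delta)$ and $\mathcal C_{1/4}$ is control invariant, $T>k$ for small $\delta$.

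On the other hand, $F\to A$ as $\delta\to0$, and $F$ is a contraction in the $P$-norm. Its triangular form in a $P$-orthonormal basis bounds the norm of $F^t$ by $0.6^t+t\,0.6^{t-1}$. Hence $\tau\le7$.

The choice of the equilibrium is also needed. Take $x_{t+1}=x_t+\delta u_t$ with $\mathcal X=[-1/\alpha,1]$, $\mathcal U=[-1,1]$ and small $\delta$. If we keep $z_c=0$ and drop (3.3), then $\tau$ is of order $1/(\alpha\delta)$, while $T$ is of order $1/\delta$. The loss is then linear in $\alpha$.

## 5. Conclusions

For a controllable linear system under compact convex constraints with the origin in their interior, the time needed to cross the maximal control invariant set is comparable to the halving time of one unconstrained LQR. The factor is of order $\sqrt n$ for symmetric constraints. In general it is of order $n$, plus a term logarithmic in the asymmetry and in $n+m$. This gives a horizon, or a number of layers, before any controllable set is computed.

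The numerical constants have not been optimized, and the coefficient $\sqrt n$ of the logarithm is not shown to be optimal. The sharpness results concern the proposed weight and do not exclude a better estimate of another kind. A two-sided estimate for the untightened equilibrium set remains open.
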